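\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\tu}{\tilde u}
\newcommand{\dimH}{\dim_{\rm H}}

\title{Imaging Conductivity in a Region of Interest from Generic Current Density Magnitudes without Boundary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the interior problem of current density impedance imaging: the magnitude of the current is measured in a region of interest, and nothing is known outside the region or on the boundary of the body. Fix a piecewise smooth isotropic conductivity in dimension $d\geq3$. We prove that for almost every pair of boundary voltages, with respect to a nondegenerate Gaussian law, the two magnitudes determine the conductivity on every connected region, up to a constant factor, among all piecewise smooth conductivities. One magnitude never suffices in this class. For almost every voltage it does suffice within any prescribed countable union of finite-dimensional families, such as piecewise polynomials with algebraic interfaces or neural networks. Both results hold in the plane if the resistivity is nowhere a nonconstant harmonic function. On a disc where it is one, no number of currents suffices. For two generic currents and smooth conductivities in dimension $d\geq3$, we also prove conditional H\"older stability.
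\end{abstract}

\section{Introduction}
Tissues differ considerably in how well they conduct electricity, so a map of the conductivity has diagnostic value. Boundary measurements determine such a map only in a very unstable way, and coupled-physics modalities therefore add data measured inside the body. This paper concerns one of them, current density impedance imaging (CDII). Let $\Omega\subset\R^d$, $d\geq2$, be a bounded Lipschitz domain with conductivity $\sigma$. A boundary voltage $g$ generates the potential $u$ solving
\begin{equation}\label{eqn:pde}
\nabla\cdot(\sigma\nabla u)=0\quad\mbox{in }\Omega,\qquad u=g\quad\mbox{on }\partial\Omega,
\end{equation}
and the current density $J=-\sigma\nabla u$. The task is to find $\sigma$ from the magnitude $a=|J|$.

Most of the theory uses boundary information. Nachman, Tamasan and Timonov \cite{NTT09} proved uniqueness from $g$ and the values of $a$ in all of $\Omega$, and conditional stability was established in \cite{MS13,LM20}. Uniqueness fails if the boundary current is given instead of $g$ \cite{KKSY02}, which motivated the use of two injected currents \cite{KKSY02,KKSW03}. The partial data results \cite{NTT10,MT17} concern subregions joined to a part of the boundary where the voltage is known. Local reconstruction is known for richer data. Two transversal current \emph{vector fields} give $\nabla\log\sigma$ by a formula \cite{HMNJ08}. Monard and Bal \cite{MB12} use all inner products of $d$ linearly independent currents, which amounts to $d(d+1)/2$ magnitudes, together with values of the unknowns at one point. Two suitable magnitudes make the linearized problem elliptic \cite{KS12}, but this does not give injectivity.

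Jin, Li and Lu \cite{JLL22} solve the least gradient formulation of CDII with neural networks. In their last experiment, the interior data are restricted to a square inside the Shepp--Logan phantom, and the conductivity in the square is nevertheless recovered well. The results above do not cover this situation. The experiment raises a question of practical interest: what does $|J|$ in an interior region reveal when the surrounding body is unknown? In X-ray tomography the analogous question is called the interior problem, and it is uniquely solvable for piecewise polynomial images \cite{YYJW10}.

In this work we answer the question for generic voltages. We fix a piecewise smooth $\sigma$ and add to any prescribed voltage a Gaussian perturbation, which may be arbitrarily small and confined to a small part of the boundary. For $d\geq3$, the following statements hold almost surely, for all connected open sets $\omega\subset\Omega$ at once (Theorem \ref{thm:main}).
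\begin{itemize}
\item One magnitude on $\omega$ determines $\sigma|_\omega$, up to a constant factor, within any prescribed countable union of finite-dimensional families of piecewise smooth conductivities.
\item Two magnitudes on $\omega$ determine $\sigma|_\omega$, up to a constant factor, among \emph{all} piecewise smooth conductivities. The number two is optimal.
\end{itemize}
Neither the voltages, nor the shape of the body, nor the conductivity outside $\omega$ needs to be known. In the plane both statements hold provided that $1/\sigma$ is not a nonconstant harmonic function on any disc in $\omega$. This proviso is due to an exact symmetry of the planar problem. For two currents, $d\geq3$ and smooth conductivities obeying an \textit{a priori} bound, we also prove interior H\"older stability (Theorem \ref{thm:stab}). We know of no earlier uniqueness theorem for one or two magnitudes without boundary information.

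The proof starts from a Bochner identity, which adds a second-order equation to the equality of two magnitudes. Together the equations define a cubic form. Unless this form is divisible by $|\zeta|^2$, they leave too few free Taylor coefficients to accommodate generic potentials. The divisible case can be solved explicitly. Counting Taylor coefficients is a classical device for overdetermined systems \cite{Sei10}. The combination of Runge approximation with generic or random boundary values in hybrid imaging is due to Alberti and Capdeboscq \cite{AC22,Alb22}, and we treat interfaces by a covering argument of the kind used in \cite{SYC91}.

Section \ref{sec:form} formulates the problem, and Section \ref{sec:anal} proves uniqueness and stability. Section \ref{sec:exam} shows by examples why the hypotheses are needed.

\section{Problem formulation}\label{sec:form}
\subsection{The interior problem}
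\begin{definition}\label{def:ps}
A function $\sigma$ on an open set $O$ is a piecewise smooth conductivity if it lies between two positive constants and there are relatively closed sets $\Sigma_0\subset\Sigma\subset O$ such that
\begin{itemize}
\item[{\rm(i)}] $\mathcal H^{d-1}(\Sigma_0)=0$, and $\Sigma\setminus\Sigma_0$ is an embedded $C^\infty$ hypersurface;
\item[{\rm(ii)}] $\sigma$ is $C^\infty$ in $O\setminus\Sigma$, and locally $C^\infty$ up to $\Sigma\setminus\Sigma_0$ from either side.
\end{itemize}
\end{definition}
The set $\Sigma_0$ accommodates corners and junctions. Being closed and $\mathcal H^{d-1}$-null, it does not disconnect any connected open set.

\begin{assumption}\label{ass:sigma}
The true conductivity $\sigma$ is the restriction to $\Omega$ of a piecewise smooth conductivity on $\R^d$.
\end{assumption}
From now on $\Sigma$ and $\Sigma_0$ refer to the true conductivity. A \emph{region} is a nonempty connected open set $\omega\subset\Omega$. It is \emph{admissible} if $d\geq3$, or if $d=2$ and $\omega$ contains no disc on which $1/\sigma$ is a nonconstant harmonic function.

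\begin{remark}
If $\sigma$ is piecewise polynomial, every planar region is admissible. Indeed, suppose that $1/\sigma=F(z)+\overline{F(z)}$ on a disc, with $F$ holomorphic and $\sigma=\sigma(z,\bar z)$ a nonconstant polynomial. Then $\sigma(z,w)\big(F(z)+\overline{F(\bar w)}\big)=1$, so $F$ is rational and nonconstant. The identity extends to $\mathbb C^2$, and it fails at a zero of the second factor.
\end{remark}

\begin{definition}
A piecewise smooth conductivity $\ts$ on a region $\omega$ is consistent with $a$ if some $\tu\in H^1_{\rm loc}(\omega)$ satisfies
\[
\nabla\cdot(\ts\nabla\tu)=0\quad\mbox{and}\quad\ts|\nabla\tu|=a\quad\mbox{in }\omega.
\]
\end{definition}
No boundary condition is imposed on $\tu$. The pair $(c\sigma,u/c)$ gives the same data for each $c>0$, so a constant factor cannot be determined. Quantities formed from $(\ts,\tu)$ carry a tilde.

\begin{remark}
The partial data loss in \cite{JLL22} is $\int_\omega a|Dv|+\gamma\int_{\partial\Omega}a|v-g|$. If $\overline\omega\subset\Omega$, it vanishes at every $v$ with trace $g$ that is constant on $\omega$. Identifiability therefore cannot be deduced from its minimizers.
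\end{remark}

\subsection{Voltages and models}
Fix an open ball $B_0$ that meets $\partial\Omega$, and let $\mathcal G$ be the closure in $H^{1/2}(\partial\Omega)$ of the traces of $C_c^\infty(B_0)$.

\begin{assumption}\label{ass:g}
Each voltage has the form $g=g_0+\sum_j\xi_j\phi_j$. Here $g_0\in H^{1/2}(\partial\Omega)$ is fixed, the $\xi_j$ are independent standard Gaussian variables, and the $\phi_j$ span a dense subspace of $\mathcal G$ and satisfy $\sum_j\|\phi_j\|_{H^{1/2}}<\infty$. Two such voltages are drawn independently.
\end{assumption}
If a bounded linear map $T$ on $H^{1/2}(\partial\Omega)$ sends $\mathcal G$ onto $\R^n$, then $Tg$ has positive definite covariance. Its density is therefore bounded, locally uniformly in $T$. This is the only property of the law that we use.

\begin{definition}
A model is a countable union $\mathcal M=\bigcup_l\mathcal M_l$ of subsets of $L^1(\Omega)$, each of finite Hausdorff dimension $D_l$.
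\end{definition}
Any countable union of locally H\"older images of subsets of Euclidean spaces is a model. One example is the set of all neural networks, of all sizes, with a given locally Lipschitz activation. Another is the set of all piecewise polynomials on finite partitions defined by polynomial inequalities. For the latter, note that $|\{x\in\Omega:|P(x)|\leq\epsilon\}|\leq C\epsilon^{1/n}$ for polynomials $P$ of degree at most $n$ and norm one, so $P\mapsto 1_{\{P>0\}}$ is H\"older continuous into $L^1(\Omega)$. This model contains the finite element functions on all simplicial meshes and all phantoms made of ellipsoids.

We treat two settings in parallel, and call $\ts$ a \emph{competitor} on $\omega$ in either case.
\begin{itemize}
\item[(I)] One voltage is applied and a model $\mathcal M$ is fixed in advance. The conductivity $\ts$ is consistent with $a$ and agrees on $\omega$ with an element of $\mathcal M$.
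\item[(II)] Two voltages are applied. The conductivity $\ts$ is consistent with both $a_1$ and $a_2$.
\end{itemize}
Assumptions \ref{ass:sigma} and \ref{ass:g} are in force throughout Section \ref{sec:anal}. The exceptional null sets may depend on $\sigma$, on the law of the voltages and on $\mathcal M$.

\section{Uniqueness and stability analysis}\label{sec:anal}
We use standard elliptic regularity. Weak solutions are continuous and locally bounded by their $L^2$ norm \cite[Chapter 8]{GT01}. For a piecewise smooth conductivity they are smooth off $\Sigma$, and smooth up to $\Sigma\setminus\Sigma_0$ from either side, with local estimates by the $L^2$ norm \cite[Chapter 4]{McL00}. We also use the interpolation inequality on a ball,
\begin{equation}\label{eqn:interp}
\|v\|_{C^N}\leq C\|v\|_{L^1}^{1/2}\|v\|_{C^{2N+d}}^{1/2}.
\end{equation}

\subsection{Richness of the potentials}
The first lemma is classical \cite{Lax56}. We include the proof because the coefficients may jump.

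\begin{lemma}\label{lem:runge}
Let $\gamma$ be a bounded, uniformly elliptic real matrix field on $\R^d$ satisfying {\rm(i)--(ii)} of Definition \ref{def:ps}. Consider the equation $\nabla\cdot(\gamma\nabla v)=0$.
\begin{itemize}
\item[{\rm(i)}] A solution on a connected open set that vanishes on a ball vanishes identically.
\item[{\rm(ii)}] Let $D\Subset\Omega$ be a finite union of balls with disjoint closures. Every solution in $H^1(D)$ is an $L^2(D)$ limit of solutions in $\Omega$ with boundary values in $\mathcal G$.
\end{itemize}
\end{lemma}
\begin{proof}
For smooth coefficients, (i) is Aronszajn's theorem \cite{Aro57}. A solution that vanishes on one side of a smooth interface also solves the equation whose coefficient is extended smoothly from the other side. It therefore vanishes across the interface. Since the exceptional set does not disconnect, (i) follows.

For (ii), let $F\in L^2(D)$ be orthogonal to all the global solutions in question. Define $w\in H_0^1(\Omega)$ by $\int\gamma\nabla\phi\cdot\nabla w=\int_DF\phi$ for all $\phi\in H_0^1(\Omega)$. Both sides vanish when $\phi$ is one of the global solutions, so the identity holds for all $\phi\in H^1(\Omega)$ with trace in $\mathcal G$. Thus the zero extension of $w$ solves the adjoint equation in the connected set $(\Omega\cup B_0)\setminus\overline D$. By (i) it vanishes there, so $w\in H_0^1(D)$. For any solution $v\in H^1(D)$ we get $\int_DFv=\int_D\gamma\nabla v\cdot\nabla w=0$.
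\end{proof}

Let $\mathcal P_N$ be the space of real polynomials of degree at most $N$, and let $h_k$ be the dimension of the space of homogeneous harmonic polynomials of degree $k$. For $s\in\mathcal P_N$ with $s(0)>0$, set
\[
V_N(s)=\{v\in\mathcal P_N:\nabla\cdot(s\nabla v)=O(|x|^{N-1})\}.
\]
Each homogeneous part of such a $v$ is determined by the lower ones up to an arbitrary harmonic polynomial. Hence
\[
\dim V_N(s)=n_N:=\sum_{k\leq N}h_k\sim\frac{2N^{d-1}}{(d-1)!},\qquad h_N=O(N^{d-2}).
\]
We write $j^N_xv\in\mathcal P_N$ for the Taylor polynomial of $v(x+\cdot)$.

For $d=2$ we identify $\R^2$ with $\mathbb C$. On a disc we define the stream function $\psi$ by $\nabla\psi=i\sigma\nabla u$, and put $U^t=u\cos t+\psi\sin t$. For $d\geq3$ we allow only $t=0$, and put $U^0=u$.

\begin{lemma}\label{lem:rich}
{\rm(i)} For $x\in\Omega\setminus\Sigma$, the map $g\mapsto j_x^Nu$ sends $\mathcal G$ onto $V_N(j_x^N\sigma)$.

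{\rm(ii)} Let $P_0,\dots,P_n$ be distinct points of a ball $B\Subset\Omega\setminus\Sigma_0$. The map $g\mapsto(U^t(P_j)-U^t(P_0))_{j=1}^n$ sends $\mathcal G$ onto $\R^n$. It is locally Lipschitz in $(t,P_0,\dots,P_n)$ in the operator norm.
\end{lemma}
\begin{proof}
For a harmonic $q\in\mathcal P_N$, let $v_r$ solve $\nabla\cdot(\sigma(x+r\,\cdot)\nabla v_r)=0$ in the unit ball with boundary values $q$. Then $j_0^Nv_r\to q$ as $r\to0$. So the Taylor polynomials of solutions on a small ball about $x$ span a space of dimension $n_N$. Lemma \ref{lem:runge}(ii) and interior estimates give (i).

For (ii) with $t=0$, apply Lemma \ref{lem:runge}(ii) to functions that are constant on small disjoint balls about the $P_j$. For $d=2$ and general $t$, the relation $\nabla\psi=i\sigma\nabla u$ is equivalent to
\[
\nabla U^{t+\pi/2}=i\gamma\nabla U^t,\qquad\gamma=\frac{\sigma\cos t+i\sin t}{\cos t+i\sigma\sin t},\qquad\operatorname{Re}\gamma=\frac{\sigma}{|\cos t+i\sigma\sin t|^2}.
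\]
Thus, as $u$ runs through the solutions in $B$, the function $U^t$ runs through the solutions of $\nabla\cdot(\gamma\nabla U)=0$ in $B$, modulo constants. By Lemma \ref{lem:runge}(ii) with $B$ in place of $\Omega$, these take arbitrary values at the $P_j$. A second application, with $D=B$, approximates $u$ by global solutions. The local bound on $\nabla u$ in $B$ gives both the convergence of the point values and the Lipschitz dependence.
\end{proof}

\subsection{The smooth part of the conductivity}
At a point where $\sigma$ is smooth and $\nabla u\neq0$, we write
\[
f=\log\sigma,\qquad p=\nabla f,\qquad e=\frac{\nabla u}{|\nabla u|},\qquad H=\frac{D^2u}{|\nabla u|}.
\]

\begin{lemma}\label{lem:bochner}
There hold $\operatorname{tr}H=-p\cdot e$ and
\begin{align}
\nabla\log a&=p+He=p+(e\cdot\nabla)e-(\nabla\cdot e+p\cdot e)e,\label{eqn:first}\\
\frac{\Delta(a^2)}{2a^2}&=\mathcal B:=\Delta f-e\cdot(D^2f)e+|H|^2+3p\cdot He+2|p|^2.\label{eqn:second}
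\end{align}
\end{lemma}
\begin{proof}
The equation reads $\Delta u=-p\cdot\nabla u$, which gives the trace. Since $\log a=f+\log|\nabla u|$ and $\partial_je_i=H_{ij}-e_i(He)_j$, we obtain \eqref{eqn:first}. Differentiating the equation once gives
\[
\Delta\log|\nabla u|=|H|^2-2|He|^2+\frac{e\cdot\nabla\Delta u}{|\nabla u|}=|H|^2-2|He|^2-e\cdot(D^2f)e-p\cdot He.
\]
Insert this into $\Delta(a^2)/(2a^2)=\Delta\log a+2|p+He|^2$.
\end{proof}

For $\zeta\in\R^d$, define the forms
\[
X(\zeta)=e\cdot\zeta,\qquad Q(\zeta)=|\zeta|^2-(e\cdot\zeta)^2,\qquad S(\zeta)=2\zeta\cdot H\zeta+3(p\cdot\zeta)(e\cdot\zeta).
\]
We call $(\sigma,u)$ and $(\ts,\tu)$ \emph{resonant} at a point if both gradients are nonzero there and $|\zeta|^2$ divides the cubic form
\[
K=S\tilde X-\tilde SX.
\]
We first show that generic potentials force resonance. Let $\kappa_k$ be the coefficient of $z^k$ in $(1+z+z^2+z^3)^2(1-z)^{2-d}$, so that $\sum_{k\leq N}\kappa_k=O(N^{d-2})$.

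\begin{lemma}\label{lem:kernel}
Let $F_1,F_2$ be coprime real forms of degrees $m_1,m_2\in\{1,2,3,4\}$. The homogeneous polynomials $w$ of degree $k$ with $F_1(\partial)w=F_2(\partial)w=0$ form a space of dimension at most $\kappa_k$.
\end{lemma}
\begin{proof}
For the inner product $\langle v,w\rangle=v(\partial)w$ on forms of degree $k$, this space is the orthogonal complement of the degree $k$ part of the ideal $(F_1,F_2)$. By coprimality, all relations between $F_1$ and $F_2$ are multiples of $(F_2,-F_1)$. The dimension is therefore the coefficient of $z^k$ in $(1-z^{m_1})(1-z^{m_2})(1-z)^{-d}$, which is at most $\kappa_k$.
\end{proof}

The next proposition concerns polynomials only. Let $\sigma\in\mathcal P_N$ with $\sigma(0)>0$, and let $u\in V_N(\sigma)$. A \emph{match} for $u$ is a pair $(\ts,\tu)$ such that $\ts\in\mathcal P_N$, $\ts(0)>0$, $\tu\in V_N(\ts)$ and
\[
\ts^2|\nabla\tu|^2-\sigma^2|\nabla u|^2=O(|x|^N).
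\]
The Taylor polynomials of two smooth solutions with equal current magnitudes form a match.

\begin{proposition}\label{prop:count}
{\rm(i)} For each $D\geq0$ there is $N=N(d,D)\geq4$ with the following property. If $\mathcal S\subset\mathcal P_N$ and $\dimH\mathcal S\leq D$, then for almost every $u\in V_N(\sigma)$, every match with $\ts\in\mathcal S$ is resonant at $0$.

{\rm(ii)} There is $N=N(d)\geq4$ such that the following holds for almost every $(u_1,u_2)\in V_N(\sigma)^2$. If $(\ts,\tu_i)$ is a match for $u_i$, $i=1,2$, with the same $\ts$, and if $\tilde e_1(0)\neq\pm\tilde e_2(0)$, then both matches are resonant at $0$.
\end{proposition}
\begin{proof}
We discard the null set on which a gradient vanishes at $0$, and bound the dimension of the set of nonresonant configurations. In (ii) we may assume by symmetry that the first match is nonresonant.

\medskip\noindent\textbf{Step 1.} \textit{The equations of degree $k$.} A match satisfies the two conductivity equations up to $O(|x|^{N-1})$. Moreover,
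\begin{equation}\label{eqn:match}
f+\log|\nabla u|-\tilde f-\log|\nabla\tu|=O(|x|^N),\qquad\mathcal B-\tilde{\mathcal B}=O(|x|^{N-2}).
\end{equation}
The second relation holds because the proof of \eqref{eqn:second} differentiates the equation only once.

Fix $3\leq k\leq N-1$. Write the homogeneous parts of degree $k$ of $u$, $\tu$ and $\tilde f$ as $|\nabla u(0)|w$, $|\nabla\tu(0)|\tilde w$ and $r$. Collect the terms of degree $k-1$ in the first relation of \eqref{eqn:match}, and the terms of degree $k-2$ in the second relation and in the conductivity equations. Terms that are nonlinear in $(w,\tilde w,r)$ have higher degree, since $k\geq3$. We thus obtain a linear system for $(w,\tilde w,r)$, whose coefficients and right-hand side are smooth functions of the parts of degree less than $k$. The associated homogeneous system is
\begin{equation}\label{eqn:symbol}
\Delta w=\Delta\tilde w=0,\qquad X(\partial)w=\tilde X(\partial)\tilde w,\qquad S(\partial)w-\tilde S(\partial)\tilde w=\tilde Q(\partial)r,
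\end{equation}
with the coefficients of all forms evaluated at $x=0$.

\medskip\noindent\textbf{Step 2.} \textit{The kernels.} In (i) we regard $\ts$ as given, so $r=0$ in \eqref{eqn:symbol}. Eliminating $\tilde w$ gives $K(\partial)w=0$. The form $|\zeta|^2$ is irreducible over $\R$, so nonresonance means that it is coprime to $K$. By Lemma \ref{lem:kernel}, $w$ lies in a space of dimension at most $\kappa_k$. If $w=0$, then $\Delta\tilde w=\tilde X(\partial)\tilde w=0$, and the lemma applies again. Hence the kernel has dimension at most $2\kappa_k$.

In (ii) there are two copies of \eqref{eqn:symbol} with a common unknown $r$. The component $w_2$ lies in a space of dimension $h_k$. If $w_2=0$, then $\tilde w_2$ lies in a space of dimension at most $\kappa_k$. If also $\tilde w_2=0$, then
\[
\tilde Q_2(\partial)r=0,\qquad\Delta\tilde Q_1(\partial)r=0,
\]
where the second equation holds because $w_1$ and $\tilde w_1$ are harmonic. The form $\tilde Q_2$ is irreducible if $d\geq3$, and it is the square of a linear form if $d=2$. In both cases its irreducible factor vanishes at $\tilde e_2$, whereas $|\zeta|^2\tilde Q_1$ does not. So the two forms are coprime, and $r$ lies in a space of dimension at most $\kappa_k$. If finally $r=0$, we are back in case (i). The kernel therefore has dimension at most $h_k+4\kappa_k$.

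\medskip\noindent\textbf{Step 3.} \textit{The count.} Suppose that $A(y)$ and $b(y)$ are smooth near a set $Y$ and that $\dim\ker A(y)\leq m$ on $Y$. Then
\[
\dimH\{(y,z):y\in Y,\ A(y)z=b(y)\}\leq\dimH Y+m.
\]
Indeed, where a suitable minor is nonzero, Cramer's rule expresses $z$ smoothly in terms of $y$ and at most $m$ coordinates of $z$, and finitely many minors suffice.

We apply this for $k=3,\dots,N-1$, starting from the parts of degree at most two and, in (i), from $\ts\in\mathcal S$. The part of degree $N$ of each true potential adds at most $h_N$ dimensions. The exceptional set thus has dimension at most $D+O(N^{d-2})$ in (i), and at most $n_N+O(N^{d-2})$ in (ii). The implied constants depend only on $d$. For large $N$, these bounds are less than $n_N$ and $2n_N$, respectively.
\end{proof}

Next we solve the resonant case, where the plane differs from higher dimensions. A point with $\nabla u\neq0$ is \emph{umbilic} if the restriction of $\zeta\cdot H\zeta$ to $e^\perp$ is a multiple of $|\zeta|^2$.

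\begin{lemma}\label{lem:res3}
Let $d\geq3$. Suppose that resonance holds at a nonumbilic point at which $\nabla\log a=\nabla\log\tilde a$. Then $\tilde e=\pm e$ and $\tilde p=p$ at that point.
\end{lemma}
\begin{proof}
On $e^\perp$ we have $K=2(\zeta\cdot H\zeta)(\tilde e\cdot\zeta)$. Since $\dim e^\perp\geq2$, the form $|\zeta|^2$ is irreducible there. It does not divide the quadratic factor, so the linear factor vanishes on $e^\perp$. Changing the sign of $\tu$ if necessary, we get $\tilde e=e$.

Resonance now gives $\tilde S-S=\mu|\zeta|^2$ for some $\mu\in\R$. With $b=\tilde p-p$ and $E=\tilde H-H$, this reads
\[
2E+\tfrac32(b\otimes e+e\otimes b)=\mu I.
\]
By Lemma \ref{lem:bochner}, $\operatorname{tr}E=-b\cdot e$ and $Ee=-b$. Taking the trace gives $b\cdot e=d\mu$. Applying the identity to $e$ gives $-\frac12b+\frac32(b\cdot e)e=\mu e$, and hence $b\cdot e=\mu$. Thus $\mu=0$, and then $b=0$.
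\end{proof}

In the plane we use the first-order form of the equation, as in \cite{BU97}:
\begin{equation}\label{eqn:vekua}
\partial_{\bar z}\varphi=-\tfrac12f_z\,\overline\varphi,\qquad\varphi=\sigma^{1/2}u_z.
\end{equation}

\begin{lemma}\label{lem:res2}
Let $d=2$. Suppose that two smooth solution pairs satisfy $a=\tilde a$ and are resonant throughout a connected open set. Then there is a holomorphic function $h$ such that
\[
\ts=|h|^2\sigma,\qquad\ts\tu_z=\frac{\bar h}{|h|}\,\sigma u_z,\qquad\sigma\operatorname{Im}h\ \mbox{is constant}.
\]
\end{lemma}
\begin{proof}
At the complex vector $\zeta=(1,-i)$ we have $K=0$, $X\neq0$ and
\[
\frac SX=4\,\frac{\partial_z(\sigma^{3/2}u_z)}{\sigma^{3/2}u_z}.
\]
The same holds with tildes. Hence $\ts^{3/2}\tu_z=\bar h\,\sigma^{3/2}u_z$ for a holomorphic $h$ without zeros. Together with $a=\tilde a$, this gives the first two claims and $\tilde\varphi=\varphi/h$. Comparing \eqref{eqn:vekua} for $\varphi$ and $\tilde\varphi$ yields $\tilde f_z=(\bar h/h)f_z$. On the other hand, $\tilde f_z=f_z+h'/h$. Therefore $h'+(h-\bar h)f_z=0$, that is, $\partial_z(\sigma\operatorname{Im}h)=0$. A real function with this property is constant.
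\end{proof}

We shall use the conditions
\begin{equation}\label{eqn:generic}
\nabla u\neq0;\qquad\mbox{nonumbilic, if }d\geq3;\qquad H_1e_1\neq H_2e_2\ \mbox{in setting (II)}.
\end{equation}
The first two are imposed on each potential. All three hold for almost all Taylor polynomials, because the gradient and the trace-free part of the Hessian are free coordinates on $V_N$.

In setting (II), put $W=\nabla\tu_1\wedge\nabla\tu_2$. For two matches with the same $\ts$, condition \eqref{eqn:generic} implies
\begin{equation}\label{eqn:W}
|W(0)|+|\nabla W(0)|>0.
\end{equation}
Otherwise $\tilde e_1=\pm\tilde e_2+O(|x|^2)$. The last expression in \eqref{eqn:first} is even in $e$, so we would get $\nabla\log a_1=\nabla\log a_2$ at $0$. This means $H_1e_1=H_2e_2$.

\begin{proposition}\label{prop:smooth}
In either setting, the following holds almost surely. Let $\ts$ be a competitor on an admissible region $\omega$. Let $G\subset\omega\setminus\Sigma$ be a connected open set on which $\ts$ agrees a.e. with a smooth function. Then $\ts/\sigma$ is constant in $G$, and each current satisfies $\tilde J=\mathcal RJ$ in $G$ for a constant matrix $\mathcal R$. Either $\mathcal R=\pm I$, or else $d=2$, $\sigma$ is constant in $G$ and $\mathcal R$ is a rotation.
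\end{proposition}
\begin{proof}
Fix a rational point $x\in\Omega\setminus\Sigma$. In setting (I), let $\mathcal S_l$ consist of the polynomials $j_x^Nv$, where $v\in\mathcal M_l$ is smooth near $x$. Split these $v$ into countably many classes, according to a ball about $x$ and a bound on the $C^{2N+d}$ norm in that ball. By \eqref{eqn:interp}, the map $v\mapsto j_x^Nv$ is $\frac12$-H\"older on each class. Thus $\dimH\mathcal S_l\leq2D_l$ for every $N$, and we take $N=N(d,2D_l)$.

By Lemma \ref{lem:rich}(i), almost surely \eqref{eqn:generic} and the relevant conclusion of Proposition \ref{prop:count} hold at all rational points of $\Omega\setminus\Sigma$, for all $l$. In setting (I), resonance then holds at every rational point of $G$. In setting (II), the set $\{W\neq0\}$ is open and dense in $G$ by \eqref{eqn:W}, and resonance holds at its rational points. By continuity, each current is resonant throughout $G'=G\cap\{\nabla u\neq0\}$.

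If $d\geq3$, Lemma \ref{lem:res3} gives $\tilde p=p$ and $\tilde J=\pm J$ on a dense subset of $G$. Hence $\ts=c\sigma$, and $\tilde J=\pm J$ with a fixed sign on some ball. Lemma \ref{lem:runge}(i), applied to $c\tu\mp u$ minus a constant, extends this identity to $G$.

If $d=2$, the critical points of the nonconstant solution $u$ are isolated in $G$ \cite{HW53}. So $G'$ is connected, and Lemma \ref{lem:res2} applies there. If $\sigma\operatorname{Im}h=0$, then $h$ is a real constant. Otherwise $1/\sigma$ is harmonic, hence constant by admissibility, and $h$ is again constant. Both cases give the assertion.
\end{proof}

\subsection{Interfaces}
It remains to exclude jumps of $\ts/\sigma$.

\begin{proposition}\label{prop:jump}
In either setting, the following holds almost surely. Let $\ts$ be a competitor on an admissible region $\omega$. Suppose that a smooth hypersurface $\Gamma$ divides a connected open subset of $\omega\setminus\Sigma_0$ into two connected open parts $G_\pm\subset\omega\setminus\Sigma$. If $\ts=c_\pm\sigma$ in $G_\pm$ with constants $c_\pm$, then $c_+=c_-$.
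\end{proposition}
\begin{proof}
Work on the event of Proposition \ref{prop:smooth} and suppose that $c_+\neq c_-$. After permuting the coordinates, choose a rational ball $B\Subset G_+\cup\Gamma\cup G_-$ and a rational box $A\times I\subset B$, with $A\subset\R^{d-1}$. We choose them so that, within the box, $\Gamma$ is the graph of a Lipschitz function $\chi:A\to I$ separating $G_+$ from $G_-$. There are only countably many balls and boxes, so we may fix them.

\medskip\noindent\textbf{Step 1.} \textit{For each current, some $U^t$ is constant on the graph.} If $d\geq3$, Proposition \ref{prop:smooth} gives $\tu=\lambda_\pm u+{\rm const}$ on the two sides, with $|\lambda_\pm|=1/c_\pm$. Since $u$ and $\tu$ are continuous, $u$ is constant on the graph.

If $d=2$, the same proposition gives
\[
(\tu,\tilde\psi)^T=M_\pm(u,\psi)^T+{\rm const}
\]
with constant matrices $M_\pm$. The Jacobian of $(u,\psi)$ is $a^2/\sigma$, and that of $(\tu,\tilde\psi)$ is $a^2/\ts$. Hence $\det M_\pm=1/c_\pm$. So $M_+-M_-$ has a nonzero row, and continuity gives the claim.

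\medskip\noindent\textbf{Step 2.} \textit{A covering argument.} Let $T_\theta$ be linear maps of the voltages into $\R^n$, locally Lipschitz in a Euclidean parameter $\theta$ and surjective on $\mathcal G$, or on $\mathcal G^2$ in setting (II). We claim that if $\dimH\Theta<n$, then almost surely $T_\theta g\neq0$ for all $\theta\in\Theta$.

It suffices to consider $\theta$ in a compact subset of the parameter domain and $\|g\|\leq R$. If $T_\theta g=0$ for some $\theta$ within distance $\epsilon$ of $\theta_0$, then $|T_{\theta_0}g|\leq C\epsilon$. This has probability at most $C\epsilon^n$. Summing over covers of $\Theta$ proves the claim, because $\mathcal H^n(\Theta)=0$.

\medskip\noindent\textbf{Step 3.} \textit{Counting parameters.} Fix distinct points $y_0,y_1,\ldots\in A$ and put $P_j=(y_j,\chi(y_j))$. By Step 1, each current satisfies the $n$ equations $U^t(P_j)=U^t(P_0)$, $1\leq j\leq n$. Lemma \ref{lem:rich}(ii) allows us to apply Step 2, with the heights $\chi(y_j)$ and the angles $t$ as parameters.

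In setting (II), take $n=4$. There are eight equations, but only five heights and at most two angles. The event therefore has probability zero.

In setting (I), fix $l$, an integer bound on the Lipschitz constant of $\chi$, and disjoint compact rational intervals containing the values of $\ts/\sigma$ above and below the graph. These are again countably many choices. Two competitors $\ts,\ts'$ in the same class differ by at least a fixed amount between their graphs, so
\[
\|\chi-\chi'\|_{L^\infty(A)}^d\leq C\|\chi-\chi'\|_{L^1(A)}\leq C\|\ts-\ts'\|_{L^1(A\times I)}.
\]
For every $n$, the vector of heights thus ranges over a set of dimension at most $dD_l$. Taking $n>dD_l+1$ completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:sigma} and \ref{ass:g} hold, and fix a model $\mathcal M$. Almost surely, the following statements hold for every admissible region $\omega$ and every piecewise smooth conductivity $\ts$ on $\omega$.
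\begin{itemize}
\item[{\rm(I)}] If $\ts$ is consistent with the single magnitude $a$ and agrees on $\omega$ with an element of $\mathcal M$, then $\ts=c\sigma$ a.e. in $\omega$ for a constant $c>0$.
\item[{\rm(II)}] If $\ts$ is consistent with the two magnitudes $a_1$ and $a_2$, then $\ts=c\sigma$ a.e. in $\omega$ for a constant $c>0$.
\end{itemize}
If $d\geq3$, then in both cases each current is also determined in $\omega$, up to one global sign.
\end{theorem}
\begin{proof}
Let $\tilde\Sigma_0\subset\tilde\Sigma$ be the sets associated with $\ts$, and let $O$ be a component of $\omega\setminus\Sigma$. By Proposition \ref{prop:smooth}, the ratio $\ts/\sigma$ is locally constant in $O\setminus\tilde\Sigma$. By Proposition \ref{prop:jump}, it does not jump across $\tilde\Sigma\setminus\tilde\Sigma_0$. Since $O\setminus\tilde\Sigma_0$ is connected, the ratio is a.e. constant in $O$.

Now apply Proposition \ref{prop:jump} at the points of $\omega\cap(\Sigma\setminus\Sigma_0)$. Since $\omega\setminus\Sigma_0$ is connected, $\ts=c\sigma$ a.e. in $\omega$. If $d\geq3$, one of the solutions $c\tu\mp u$ is constant on a ball, and hence on $\omega$ by Lemma \ref{lem:runge}(i).
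\end{proof}

For piecewise constant conductivities, one current suffices without any parametrization of the interfaces, because the data reveal them.

\begin{corollary}\label{cor:pc}
Let Assumptions \ref{ass:sigma} and \ref{ass:g} hold, and let $\omega$ be a region such that $\sigma$ is locally constant in $\omega\setminus\Sigma$. Almost surely, $\sigma$ is, up to a constant factor, the only piecewise smooth conductivity on $\omega$ that is consistent with $a$ and is constant on every ball in $\omega$ on which $a$ is continuous.
\end{corollary}
\begin{proof}
On $\Sigma\setminus\Sigma_0$, the transmission conditions give $a_+^2-a_-^2=(\sigma_+^2-\sigma_-^2)|\nabla_\Sigma u|^2$. Apply Lemma \ref{lem:rich}(ii) to nearby pairs from a countable dense subset of the interface. Almost surely, $u$ is then constant on no open piece of it. So $a$ is discontinuous in every ball in which $\sigma$ jumps, and $\sigma$ has the stated property.

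Any $\ts$ with this property is locally constant in $\omega\setminus\Sigma$. Cover $\omega\cap(\Sigma\setminus\Sigma_0)$ by countably many regions $G^j\subset\omega$, each divided by $\Sigma$ into two connected parts $G^j_\pm$. These regions are admissible. Apply Theorem \ref{thm:main}(I) on each of them with $\mathcal M=\bigcup_j\operatorname{span}\{1_{G^j_+},1_{G^j_-}\}$, and use the connectedness of $\omega\setminus\Sigma_0$.
\end{proof}

\subsection{Stability}
The order $N$ in Proposition \ref{prop:count}(ii) depends only on $d$, and this leads to a quantitative result. We use three facts from real algebraic geometry.
\begin{itemize}
\item Sets defined from semialgebraic sets by quantifiers are semialgebraic \cite[Chapter 2]{BCR98}.
\item A positive semialgebraic function of $\eta\in(0,1)$ exceeds some power of $\eta$ near $0$ \cite[Chapter 2]{BCR98}.
\item Within a fixed ball, the $\eta$-neighborhood of the zero set of a nonzero polynomial has volume at most $C\eta$. The constant depends only on the ball and the degree \cite{Won93}.
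\end{itemize}

\begin{theorem}\label{thm:stab}
Let $d\geq3$, let Assumptions \ref{ass:sigma} and \ref{ass:g} hold with two voltages, and let $B'\Subset B\Subset\Omega\setminus\Sigma$ be balls. There is an integer $M=M(d)$ such that almost surely, for every $R>0$, there are $C,\alpha>0$ with the following property. If $\|\log\ts\|_{C^M(B)}\leq R$ and $\tu_1,\tu_2\in H^1(B)$ solve $\nabla\cdot(\ts\nabla\tu_i)=0$, then
\[
\inf_{c>0}\|\log\ts-\log(c\sigma)\|_{L^\infty(B')}\leq C\delta^\alpha,\qquad\delta=\sum_{i=1}^2\big\|\ts|\nabla\tu_i|-a_i\big\|_{L^2(B)}.
\]
The constants $C$ and $\alpha$ may depend on $\sigma$, the voltages, the balls and $R$.
\end{theorem}
\begin{proof}
Take $N$ from Proposition \ref{prop:count}(ii) and put $M=2N+d+1$ and $\rho=\log(\ts/\sigma)$. By the \textit{a priori} bound, it suffices to treat small $\delta$. The data then bound $\nabla\tu_i$ in $L^2(B)$. After subtracting constants, interior estimates bound $\tu_i$ in $C^M$ on a neighborhood of $\overline{B'}$. By \eqref{eqn:interp},
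\begin{equation}\label{eqn:close}
\|\tilde a_i^2-a_i^2\|_{C^N(B')}\leq C\delta^{1/2}.
\end{equation}

\noindent\textbf{Step 1.} \textit{Few Taylor polynomials are unstable.} Let $\pi$ project $\mathcal P_N$ onto the harmonic polynomials along $|x|^2\mathcal P_{N-2}$. The lowest nonzero homogeneous part of an element of $V_N(s)$ is harmonic. So $\pi$ is an isomorphism on $V_N(s)$, and its inverse is rational and continuous in $s$. We describe a pair in $V_N(s)^2$ by $y=(\pi u_1,\pi u_2)$.

Fix an integer $R_1$. We restrict $s,y,\ts,\tu_1,\tu_2$ to polynomials of norm at most $R_1$ with $s(0),\ts(0)\geq1/R_1$. Let $\mathcal A(\eta,\epsilon)$ be the set of $(s,y)$ for which there exist $\ts\in\mathcal P_N$ and $\tu_i\in V_N(\ts)$ with two properties. First, the Taylor coefficients of $\tilde a_i^2-a_i^2$ of degree less than $N$ have modulus at most $\epsilon$. Second,
\[
\min\{|\nabla\rho(0)|,|W(0)|\}\geq\eta\qquad\mbox{or}\qquad|W(0)|+|\nabla W(0)|\leq\epsilon.
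\]
These sets are compact, increase with $\epsilon$, and form a semialgebraic family. For $\eta>0$, the fiber of $\mathcal A(\eta,0)$ over each $s$ is a null set, by Proposition \ref{prop:count}(ii), Lemma \ref{lem:res3} and \eqref{eqn:W}.

By compactness, for each $\eta>0$ there is $\epsilon\in(0,1]$ such that no fiber of $\mathcal A(\eta,\epsilon)$ contains a closed ball of radius $\eta$. The supremum of these $\epsilon$ is a positive semialgebraic function of $\eta$. So for some integer $k\geq1$ and all small $\eta$ we may take $\epsilon=\eta^k$. Each fiber of $\mathcal A(\eta,\eta^k)$ then lies within distance $\eta$ of its boundary. This boundary is contained in the zero set of a nonzero polynomial of bounded degree. Hence each fiber has volume at most $C\eta$.

\medskip\noindent\textbf{Step 2.} \textit{Few points are unstable.} Let
\[
E_\eta=\{x\in B':(j_x^N\sigma,\pi j_x^Nu_1,\pi j_x^Nu_2)\in\mathcal A(\eta,\eta^k)\}.
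\]
By Lemma \ref{lem:rich}(i) and compactness, the density of $(\pi j_x^Nu_1,\pi j_x^Nu_2)$ is bounded uniformly in $x\in\overline{B'}$. Thus $\mathbb E|E_\eta|\leq C\eta$. Summing $\eta^{-1/2}\mathbb E|E_\eta|$ over small dyadic $\eta$ shows that almost surely $|E_\eta|\leq C\eta^{1/2}$ for these $\eta$, with a random constant. This holds simultaneously for all $R_1$.

\medskip\noindent\textbf{Step 3.} \textit{The estimate.} Choose $R_1$ so that the restrictions of Step 1 hold for the Taylor polynomials of the true and competing solutions at all points of $B'$. Let $\eta$ be small and dyadic with $C\delta^{1/2}\leq\eta^{3k^2}$, and put $\eta'=\eta^{3k}$. By \eqref{eqn:close}, outside $E_\eta\cup E_{\eta'}$ we have
\[
|W|+|\nabla W|>\eta^k\qquad\mbox{and}\qquad\min\{|\nabla\rho|,|W|\}<\eta^{3k}.
\]
Hence $|\nabla\rho|<\eta^{3k}$ outside $E_\eta\cup E_{\eta'}\cup Z$, where $Z=\{x\in B':|W|<\eta^{3k},\ |\nabla W|>\eta^k/2\}$.

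Cover $B'$ by a grid of cubes of side $c\eta^k$, with $c$ small. Since $W$ is bounded in $C^2$, in each cube meeting $Z$ some partial derivative of some component of $W$ has modulus at least $c'\eta^k$ throughout. So $Z$ occupies a fraction at most $C\eta^k$ of that cube. It follows that $\|\nabla\rho\|_{L^1(B')}\leq C\eta^{1/2}$. We take $\eta$ comparable to $\delta^{1/(6k^2)}$, or let $\eta\to0$ if $\delta=0$. Interpolating with the $C^1$ bound on $\nabla\rho$ completes the proof.
\end{proof}

\section{Examples and discussions}\label{sec:exam}
The first example is the relabeling of equipotential surfaces, which underlies the nonuniqueness found in \cite{KKSY02}.

\begin{example}
Let $F'=2+\tanh$. The pair $\tu=F(u)$, $\ts=\sigma/F'(u)$ has the same current as $(\sigma,u)$. The ratio $\ts/\sigma$ is nonconstant unless $u$ is constant, and in that case every conductivity is consistent with $a=0$.
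\end{example}

Thus no single voltage gives uniqueness among all piecewise smooth conductivities, and the number two in Theorem \ref{thm:main}(II) is optimal. A piecewise linear $F$ creates an invisible interface along an equipotential surface. This explains the last condition in Corollary \ref{cor:pc}.

The second example shows that some voltages must be excluded.

\begin{example}
Let $\sigma=1$ and $g_i=x_i$ for $i=1,2$, so that $a_1=a_2=1$. The polynomial $\ts=1+x_1^2$ is consistent with both magnitudes, with $\tu_1=\tu_2=\arctan x_1$.
\end{example}

Here the true currents are nonzero and orthogonal everywhere. Transversality suffices when the vector fields are known \cite{HMNJ08}, but it does not suffice for magnitudes.

The last example shows that the planar restriction cannot be removed by adding measurements.

\begin{example}
Suppose that $1/\sigma=\operatorname{Im}h$ on a neighborhood of a closed disc, with $h$ holomorphic and nonconstant. For each $t\in\R$, the conductivity $\ts=|h+t|^2\sigma$ on the disc is consistent with the magnitude of every current of $\sigma$.
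\end{example}

To verify this, replace $h$ by $h+t$ and note that $h'+(h-\bar h)f_z=0$. Hence $\tilde f_z=(\bar h/h)f_z$, and $\tilde\varphi=\varphi/h$ solves \eqref{eqn:vekua} for $\ts$. This equation shows that $\partial_{\bar z}(\ts^{-1/2}\tilde\varphi)$ is real. So $\tilde\varphi=\ts^{1/2}\tu_z$ for a real function $\tu$, which solves the conductivity equation. Finally,
\[
\tilde a=2\ts^{1/2}|\tilde\varphi|=2\sigma^{1/2}|\varphi|=a.
\]
For instance, interior magnitudes cannot distinguish $1/y$ from $(x^2+y^2)/y$ on a disc compactly contained in the upper half plane.

\section{Conclusion}
For a fixed piecewise smooth conductivity, two generic current magnitudes in a region of interest determine the conductivity there up to a constant factor, with no information from outside. One generic magnitude suffices within any prescribed countable union of finite-dimensional families. In the plane, regions on which the resistivity is somewhere a nonconstant harmonic function are excluded.

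Several questions remain. First, the exceptional voltages depend on the conductivity and are not described explicitly. In particular, our results cover small random perturbations of the voltage used in \cite{JLL22}, but they do not certify that voltage itself. Second, stability is proved only for two currents and smooth conductivities in dimension $d\geq3$, with an unspecified exponent. Third, the proof uses high derivatives of the data and does not provide a practical algorithm. It would be useful to find a loss for the interior problem that can be minimized reliably from noisy data.

\begin{thebibliography}{99}\small
\bibitem{Alb22} G. S. Alberti. Non-zero constraints in elliptic PDE with random boundary values and applications to hybrid inverse problems. \emph{Inverse Problems}, 38:124005, 2022.
\bibitem{AC22} G. S. Alberti and Y. Capdeboscq. Combining the Runge approximation and the Whitney embedding theorem in hybrid imaging. \emph{Int. Math. Res. Not.}, 2022:4387--4406, 2022.
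\bibitem{Aro57} N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. \emph{J. Math. Pures Appl.}, 36:235--249, 1957.
\bibitem{BCR98} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BU97} R. M. Brown and G. Uhlmann. Uniqueness in the inverse conductivity problem for nonsmooth conductivities in two dimensions. \emph{Comm. Partial Differential Equations}, 22:1009--1027, 1997.
\bibitem{GT01} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{HW53} P. Hartman and A. Wintner. On the local behavior of solutions of non-parabolic partial differential equations. \emph{Amer. J. Math.}, 75:449--476, 1953.
\bibitem{HMNJ08} K. F. Hasanov, A. W. Ma, A. I. Nachman, and M. L. G. Joy. Current density impedance imaging. \emph{IEEE Trans. Med. Imaging}, 27:1301--1309, 2008.
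\bibitem{JLL22} B. Jin, X. Li, and X. Lu. Imaging conductivity from current density magnitude using neural networks. arXiv:2204.02441, 2022.
\bibitem{KKSY02} S. Kim, O. Kwon, J. K. Seo, and J.-R. Yoon. On a nonlinear partial differential equation arising in magnetic resonance electrical impedance tomography. \emph{SIAM J. Math. Anal.}, 34:511--526, 2002.
\bibitem{KKSW03} Y. J. Kim, O. Kwon, J. K. Seo, and E. J. Woo. Uniqueness and convergence of conductivity image reconstruction in magnetic resonance electrical impedance tomography. \emph{Inverse Problems}, 19:1213--1225, 2003.
\bibitem{KS12} P. Kuchment and D. Steinhauer. Stabilizing inverse problems by internal data. \emph{Inverse Problems}, 28:084007, 2012.
\bibitem{Lax56} P. D. Lax. A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations. \emph{Comm. Pure Appl. Math.}, 9:747--766, 1956.
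\bibitem{LM20} R. Lopez and A. Moradifam. Stability of current density impedance imaging. \emph{SIAM J. Math. Anal.}, 52:4506--4523, 2020.
\bibitem{McL00} W. McLean. \emph{Strongly Elliptic Systems and Boundary Integral Equations}. Cambridge University Press, 2000.
\bibitem{MB12} F. Monard and G. Bal. Inverse diffusion problems with redundant internal information. \emph{Inverse Probl. Imaging}, 6:289--313, 2012.
\bibitem{MS13} C. Montalto and P. Stefanov. Stability of coupled-physics inverse problems with internal measurements. arXiv:1306.1978, 2013.
\bibitem{MT17} C. Montalto and A. Tamasan. Stability in conductivity imaging from partial measurements of one interior current. \emph{Inverse Probl. Imaging}, 11:339--353, 2017.
\bibitem{NTT09} A. Nachman, A. Tamasan, and A. Timonov. Recovering the conductivity from a single measurement of interior data. \emph{Inverse Problems}, 25:035014, 2009.
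\bibitem{NTT10} A. Nachman, A. Tamasan, and A. Timonov. Reconstruction of planar conductivities in subdomains from incomplete data. \emph{SIAM J. Appl. Math.}, 70:3342--3362, 2010.
\bibitem{SYC91} T. Sauer, J. A. Yorke, and M. Casdagli. Embedology. \emph{J. Stat. Phys.}, 65:579--616, 1991.
\bibitem{Sei10} W. M. Seiler. \emph{Involution}. Springer, 2010.
\bibitem{Won93} R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. \emph{Pacific J. Math.}, 159:177--184, 1993.
\bibitem{YYJW10} J. Yang, H. Yu, M. Jiang, and G. Wang. High-order total variation minimization for interior tomography. \emph{Inverse Problems}, 26:035013, 2010.
\end{thebibliography}
\end{document}
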